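# On the Number of Minimal Flat Outputs of Two-Input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in how many ways a flat two-input system can be linearized by an endogenous dynamic feedback of minimal dimension $d$, locally at generic points. For $d\le2$ the answer is one, two or infinitely many, and we determine when each case occurs. Without a restriction on $d$, every positive integer occurs, and the number can be finite and exponential in the state dimension. In fact, for a family of polynomial systems the minimal feedbacks correspond to the spectral factors of a polynomial. Both results come from a bound which also gives a sharp necessary condition for two flat outputs to require different first prolongations.

## I. INTRODUCTION

A control system
$$\dot x=f(x,u)\tag{1}$$
with $n$ states, two inputs and $\operatorname{rank}\partial_uf=2$ is flat in the sense of Fliess, Lévine, Martin and Rouchon [1] if $x$ and $u$ can be recovered from two differentially independent functions $y^j=\varphi^j(x,u,\dot u,\dots,u^{(q)})$ and finitely many of their time derivatives. Each such flat output $y$ defines a linearizing endogenous dynamic feedback [2]. The least possible dimension of this feedback is the *difference* of $y$. The least difference of any flat output is the difference $d$ of the system, and flat outputs attaining it are called minimal.

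Nicolau and Respondek characterized the case $d=1$ in [3] and a part of the case $d=2$ in [4]. Gstöttner, Kolar and Schöberl gave a complete sequential test for $d\le2$ in [5], and a version in terms of distributions in [6]. This test may branch, because a system can have two partial affine input representations, and at least one of them is known to lower the difference. We ask when both do and, more generally, how many minimal flat outputs a system can have. Flat outputs which define the same closed-loop system are counted once. For $d=1$ it is known that there is only one, apart from an exceptional case with infinitely many, see [3] and [6, Section 5.2]. Infinite families also occur for chained systems [7]. To our knowledge, the possible finite numbers have not been studied.

In this contribution we first show that, for a system without an affine input representation, two flat outputs on different branches have differences whose sum is at least $2n-2$. This holds for flat outputs of any order and is sharp. We then deduce that for $d\le2$ the number of minimal flat outputs is $1$, $2$ or $\infty$, and we give a normal form for the systems with exactly two. Finally, we show that this pattern fails already for $d=4$, and that every positive integer is the number of minimal flat outputs of some polynomial system.

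Our proofs compare two filtrations of one-forms, as is done for dynamic equivalence in [8]. The way we interpolate between them is modelled on the tree of rank-two lattices [9]. The construction of the flat outputs in Theorem 3 extends the integration by parts in an example of Martin, Murray and Rouchon [10], using the calculus of quadratic differential forms [11]. The main work lies in proving that no further minimal flat outputs exist.

## II. NOTATION

All functions are smooth and depend on $x$, $u$ and finitely many time derivatives of $u$. The time derivative, acting on functions and forms, is written $\delta$ or as a dot. For system variables we put $y_k=\delta^ky$ and $y_{[k]}=(y,\dots,y_k)$, which is empty for $k<0$. For $R=(r_1,r_2)$ we write $y_{[R]}=(y^1_{[r_1]},y^2_{[r_2]})$, $y_R=(y^1_{r_1},y^2_{r_2})$ and $\#R=r_1+r_2$. Integers are added to $R$ componentwise. The exterior derivative is $\mathrm d$, and spans are taken over functions. As in [5], $D_0=\operatorname{span}\{\partial_{u^1},\partial_{u^2}\}$ and $D_1=D_0+[f,D_0]$ are distributions on the state and input manifold.

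## III. PRELIMINARIES

All statements are local and concern generic points. We shrink the domain finitely many times, so that ranks, orders, the difference of the system and the case distinctions below do not change under further shrinking.

For a flat output $y$, let $R$ be the least multi-index such that
$$x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]}).$$
The difference of $y$ is $\#R-n$, and $y_{[R-1]}$ is a state of the linearized closed-loop system. Put
$$Y_k=\operatorname{span}\{\mathrm dy_{[R-1+k]}\},\qquad k\in\mathbb Z .$$
Two flat outputs are *equivalent* if they have the same $Y_0$, i.e. if they are linearizing outputs of the same closed-loop system. They then share all $Y_k$, because $Y_{k+1}=Y_k+\delta Y_k$ for $k\ge0$ and $Y_{k-1}=\{\omega\in Y_k:\dot\omega\in Y_k\}$. The *number of minimal flat outputs* $\mu$ is the supremum of the sizes of families of pairwise inequivalent minimal flat outputs on a common domain. For $d=0$ we have $\mu=1$.

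The next lemma collects essentially known facts, cf. [6]. Part (c) is the infinitesimal form of the ruled manifold criterion [12].

**Lemma 1.** *Let $y$ be a flat output with difference $d\ge1$.*

*(a) The two columns of $\partial_{y_R}F_u$ are nonzero and collinear. They define a vector $v=\alpha^1\partial_{u^1}+\alpha^2\partial_{u^2}$ up to a factor, which we call the direction of $y$.*

*(b) Prolong a new input $\bar u^1=\Phi(x,u)$ once. If $v(\bar u^1)=0$, then $R$ is unchanged and the difference of $y$ becomes $d-1$. Otherwise it becomes $d+1$.*

*(c) The direction satisfies $\sum_{i,j}\alpha^i\alpha^j\partial_{u^i}\partial_{u^j}f\in\operatorname{Im}\partial_uf$.*

We use three results from [5] and [6].

1. The system has an affine input (AI) representation if and only if $[D_0,D_1]\subset D_1$ [5, Lemma 1].
2. If $d\geq1$ and $D_1$ is involutive, two integrators can be split off. The remaining two-input system has the same flat outputs with the same differences [5, Lemma 3 and the subsequent discussion].
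3. A system with $d\le2$ becomes static feedback linearizable after an input transformation and a $d$-fold prolongation of one new input [5, Theorem 2], [6, Theorem 3.3].

The step in item 2 replaces $R$ by $R-1$ and therefore preserves $\mu$. We call a system *reduced* if $D_1$ is non-involutive. A reduced system has $n\ge3$ and $d\ge1$, and it suffices to count for reduced systems.

## IV. COUNTING MINIMAL FLAT OUTPUTS

### A. Flat outputs with different directions

**Theorem 1.** *Let $y$ and $\bar y$ be flat outputs of a reduced system, with differences $d$ and $\bar d$ and with different directions. If the system has no AI representation, then*
$$d+\bar d\ge 2n-2 .$$
*If it has one, then $d+\bar d\ge2n-4$. Both bounds are attained for every $n\ge3$.*

The flat outputs need not be minimal here. The non-affine inputs of the two partial affine input representations in [5] are annihilated by different directions. By Lemma 1(b), both branches can therefore lower the difference $d$ of a system only if $d\ge n-1$.

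### B. Systems with $d\le2$

**Theorem 2.** *Consider a reduced system with difference $d\le2$.*

*(a) If $d=1$, then $\mu=\infty$ for $n=3$ with an AI representation, and $\mu=1$ otherwise.*

*(b) If $d=2$, there are minimal flat outputs with different directions if and only if the system is static feedback equivalent to*
$$\dot x^1=u^1,\quad\dot x^2=u^2,\quad\dot x^3=a(x)u^1u^2+b(x)u^1+c(x)u^2+h(x),\qquad a\ne0.\tag{2}$$
*Every system (2) has $d=2$ and $\mu=2$.*

*(c) For any other system with $d=2$, the number $\mu$ equals that of any one-fold prolongation with difference $1$. Hence it is $1$ or $\infty$.*

Part (a) is the known case mentioned in the introduction. Part (b) says that, for $d\le2$, both branches of the test succeed exactly for the systems (2).

### C. Systems with larger difference

Let $\pi(s)$ be a monic real polynomial of degree $m\ge1$, and consider
$$\dot z=(\xi_m)^2-\big(\pi(\delta)\eta_m\big)^2\tag{3}$$
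with the state $(\xi_{[m-1]},\eta_{[2m-1]},z)$ and the input $(u^1,u^2)=(\xi_m,\eta_{2m})$. Thus $n=3m+1$. A *spectral factor* is a real polynomial $\rho$ with
$$\rho(s)\rho(-s)=\pi(s)\pi(-s).$$
Let $\sigma(\pi)$ be the number of monic spectral factors.

**Theorem 3.** *The system (3) has difference $4m$. For every spectral factor $\rho$ it has a minimal flat output*
$$y^1=\xi-\rho(\delta)\eta,\qquad y^2=z-Q_\rho,\tag{4}$$
*where $Q_\rho$ is a quadratic form in $\xi$, $\eta$ and their time derivatives. These flat outputs are pairwise inequivalent, and every minimal flat output is equivalent to one of them. Hence $\mu=2\sigma(\pi)$.*

*The system obtained by prolonging $\bar u^1=u^1-u^2$ once is an AI system with $3m+2$ states, difference $4m-1$ and $\mu=\sigma(\pi)$.*

For $\pi=s^m$ we have $\sigma=1$. For $\pi=(s+1)^m$ the monic factors are $(s+1)^j(s-1)^{m-j}$, so $\sigma=m+1$. For $\pi=\prod_{i=1}^m(s+2^i)$ they are $\prod_i(s\pm2^i)$, so $\sigma=2^m$. This gives the following result.

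**Corollary 1.** *Every positive integer is the number of minimal flat outputs of a polynomial AI system with two inputs. For every $m\geq 1$ there is such a system with $3m+2$ states and exactly $2^m$ minimal flat outputs.*

These $2^m$ flat outputs already separate in the first step. If $\rho=s^m+c^1s^{m-1}+\dots$, then in the prolonged system the direction of (4) is $\partial_{u^2}+c^1\partial_{\bar u^1_1}$, and the numbers $c^1=\sum\pm2^i$ are distinct. An extension of the test in [5] which finds all minimal flat outputs must therefore allow exponentially many branches in a single step.

## V. EXAMPLES

### A. Planar VTOL aircraft

In [5] this system is reduced to a system with $n=4$ and $d=2$, which has two partial affine input representations and no AI representation. By Theorem 1, only one branch can succeed, and every flat output with the other direction has difference at least $4$. The successful branch is a reduced AI system with five states, so Theorem 2 gives $\mu=1$.

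### B. Academic example I

Consider the system $\dot z=\xi_a\eta_b$ from [10], see also [13]. Here $a,b\ge1$, the state is $(\xi_{[a-1]},\eta_{[b-1]},z)$, the input is $(\xi_a,\eta_b)$, and $n=a+b+1$. The function
$$\zeta=z-\sum_{i=0}^{a-1}(-1)^i\xi_{a-1-i}\,\eta_{b+i}$$
satisfies $\dot\zeta=(-1)^a\xi\eta_{a+b}$. So $(\eta,\zeta)$ is a flat output with $R=(2a+b,a+1)$, difference $2a$ and direction $\partial_{\xi_a}$. By symmetry there is one with difference $2b$ and direction $\partial_{\eta_b}$. The sum of the differences is $2n-2$. By Lemma 1(c) no other direction is possible, so Theorem 1 shows that the difference of the system is exactly $2\min(a,b)$.

Prolonging $\eta_b$ gives a reduced AI system with $n=a+b+2$. The two flat outputs still have different directions, and their differences $2a-1$ and $2b+1$ add up to $2n-4$.

### C. Academic example II

For $\pi=s+1$, the system (3) is $\dot z=\dot\xi^2-(\ddot\eta+\dot\eta)^2$, with four states and $d=4$. Up to equivalence, it has exactly the four minimal flat outputs
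$$\begin{aligned}y^1&=\xi-\alpha\dot\eta-\beta\eta,\\ y^2&=z+(1-\alpha\beta)\dot\eta^2-2\alpha(\dot y^1\dot\eta-\ddot y^1\eta)-2\beta\dot y^1\eta,\end{aligned}\qquad\alpha,\beta\in\{1,-1\}.$$
They satisfy $y^2_1=(y^1_1)^2+2\eta(\alpha y^1_3-\beta y^1_2)$, from which the parameterization follows.

## VI. CONCLUSIONS

The number of minimal flat outputs of a two-input system is $1$, $2$ or $\infty$ for $d\le2$. It can be $4$ for $d=4$, and it takes every positive integer value as $d$ varies. We have not decided whether a finite value greater than two occurs for $d=3$, and we do not know an upper bound for the finite values in terms of $d$.

## VII. PROOFS

### Frames

Let $\mathcal P$ be the ring of formal operators $a=\sum_{i\le k}a_i\delta^i$ with functions as coefficients, multiplied according to the Leibniz rule. An operator with nonvanishing leading coefficient is invertible, and orders add under multiplication. We write $a_+$ for the part with $i\ge0$, $a_-=a-a_+$, and $a^*=\sum(-\delta)^i\circ a_i$.

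A *chain* is a map $e$ from one-forms to $\mathcal P$ which is linear over functions and satisfies $e(\dot\omega)=\delta\circ e(\omega)$. It is determined by $e(\mathrm du)$, which may be prescribed freely, since
$$e(\mathrm dx)=(\delta-\partial_xf)^{-1}\partial_uf\,e(\mathrm du).$$
Chains can be added and multiplied from the right by operators. The expansion $e(\omega)=\sum_p\langle\omega,e_p\rangle\delta^p$ defines vector fields $e_p$ with
$$\langle\dot\omega,e_p\rangle=\delta\langle\omega,e_p\rangle+\langle\omega,e_{p-1}\rangle .$$
Applying this to wedge products, we obtain for any two chains $e,g$
$$\mathrm d\dot\omega(e_p,g_q)=\delta\big(\mathrm d\omega(e_p,g_q)\big)+\mathrm d\omega(e_{p-1},g_q)+\mathrm d\omega(e_p,g_{q-1}).\tag{5}$$

We call $(e,g)$ a *frame* if the $2\times2$ matrix $(e(\mathrm du),g(\mathrm du))$ has order one and an invertible leading coefficient. For a frame we put
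$$H(p,q)=\{\omega:\operatorname{ord}e(\omega)\le p,\ \operatorname{ord}g(\omega)\le q\}.$$
This is the annihilator of $\mathcal A(p,q)=\{e_i,g_j:i>p,\ j>q\}$, and $\delta H(p,q)\subset H(p+1,q+1)$. Multiplying $e$ from the right by an invertible operator of order zero does not change these spaces.

For $k\ge0$ we have $H(k,k)=\operatorname{span}\{\mathrm dx,\mathrm du_{[k-1]}\}$. Lowering $p$ or $q$ by one imposes one linear condition. Hence
$$\dim H(p,q)\ge n+p+q,\quad\text{with equality for }p,q\ge0.\tag{6}$$

A flat output $y$ defines chains $e^1,e^2$ by $e^j(\mathrm dy^j)=\delta^{1-r_j}$ and $e^j(\mathrm dy^i)=0$ for $i\ne j$. By the minimality of $R$, the column $e^j(\mathrm du)$ has order one. Its leading coefficient is the $j$-th column of $\partial_{y_R}F_u$.

**Lemma 2.** *Let $y$ have difference $d$, and let $(e^1,g)$ be a frame. Then $Y_k=H(k,k+d)$ for all $k$. The columns of $\partial_{y_R}F_u$ are independent if and only if $d=0$.*

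*Proof.* Write $e^2=e^1a+gb$ with $a,b$ of order at most zero. Evaluation on $\mathrm dy^2$ shows $b\ne0$. Let $-c$ be the order of $b$. The space $Y_k$ consists of the forms on which both $e^1$ and $e^2$ have order at most $k$, so $Y_k=H(k,k+c)$. For $k=0$, (6) gives $\#R=n+c$, i.e. $c=d$. The columns are independent exactly when $c=0$. ∎

### Proof of Lemma 1

Part (a) follows from Lemma 2. If $v(\bar u^1)=0$, then $\bar u^1$ is a function of $y_{[R-1]}$, and $R$ is unchanged. Otherwise $\bar u^1$ depends on both components of $y_R$, and $R$ becomes $R+1$. In both cases $n$ grows by one, which gives (b). For (c), note that $f(F_x,F_u)=\delta F_x$ is affine in $y^1_{r_1}$, and differentiate twice with respect to this variable. ∎

### Levels

Fix a frame of a flat system and consider two conditions.

- $\mathsf I(p,q)$: $\mathrm d\omega(w,w')=0$ for all $\omega\in H(p,q)$ and $w,w'\in\mathcal A(p,q)$.
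- $\mathsf C(p,q)$: the same for $w\in\mathcal A(p,q)$ and $w'\in\mathcal A(p+1,q+1)$.

Both hold if $H(p,q)$ is spanned by exact forms. The *level* $\nu_j$ of the diagonal $q-p=j$ is the supremum of the numbers $n+p+q+2$ over its points where $\mathsf I$ fails and of the numbers $n+p+q+3$ over its points where $\mathsf C$ fails. If both always hold, then $\nu_j=-\infty$.

On the state and input manifold, $e_1,g_1$ span $D_0$ and $e_0,g_0,e_1,g_1$ span $D_1$, while $e_p,g_p$ project to zero for $p\geq2$. So $H(-1,-1)$ is the annihilator of $D_1$. The condition $\mathsf I(-1,-1)$ means that $D_1$ is involutive, and $\mathsf C(-1,-1)$ means $[D_0,D_1]\subset D_1$. For a reduced system we therefore have
$$\nu_0=n\ \text{ with an AI representation},\qquad\nu_0=n+1\ \text{ without}.\tag{7}$$

In the situation of Lemma 2 we have $\nu_d=-\infty$. Moreover $\nu_j<\infty$ for $0\le j\le d$. Indeed, for $q\ge d$ on such a diagonal, (6) gives $H(p,q)=H(p,p)+Y_{q-d}$, which is spanned by exact forms.

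Now suppose that $\nu_j\le N$ on a strip $j_0\le j\le j_1$, and put $\ell=N-n-2$. In this strip, $\mathsf I$ holds for $p+q>\ell$ and $\mathsf C$ holds for $p+q\ge\ell$. For $p+q=\ell$ define
$$\kappa_{p,q}(\omega)=\mathrm d\omega(e_{p+1},g_{q+1}),\qquad\omega\in H(p,q).$$
This map is linear over functions.

**Lemma 3.** *Let $(p,q)$ lie in the strip.*

*(a) If $p+q=\ell$, then $\mathsf I(p,q)$ holds if and only if $\kappa_{p,q}=0$.*

*(b) If $p+q=\ell-1$, then $\kappa_{p+1,q}=-\kappa_{p,q+1}$ on $H(p,q)$. If $\mathsf C(p,q)$ holds, both vanish on $H(p,q)$. The converse is true if $j_0<q-p<j_1$.*

*Proof.* In (a), the pair $e_{p+1},g_{q+1}$ is the only one not covered by $\mathsf C(p,q)$.

For (b), let $\omega\in H(p,q)$ and evaluate (5) on $e_{p+2},g_{q+2}$. Since $\mathsf I(p+1,q+1)$ applies to both $\omega$ and $\dot\omega$, only the last two terms remain. This is the stated identity, and each of these terms vanishes under $\mathsf C(p,q)$. Conversely, every pair occurring in $\mathsf C(p,q)$ lies in $\mathcal A(p,q+1)$ or in $\mathcal A(p+1,q)$. By $\mathsf C(p,q+1)$ and $\mathsf C(p+1,q)$, the value of $\mathrm d\omega$ on it is zero or $\pm\kappa_{p,q+1}(\omega)$. ∎

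The following bound is the key to all three theorems.

**Lemma 4.** *Suppose that $N=\max_{j_0\le j\le j_1}\nu_j$ is finite and exceeds both $\nu_{j_0}$ and $\nu_{j_1}$. Then $j_1-j_0\ge2N-4$. If equality holds, then $j_0\equiv N-n-1 \pmod 2$.*

*Proof.* After passing to a subinterval, we may assume that $\nu_j=N$ for $j_0<j<j_1$. It suffices to prove the bound and the congruence for this subinterval, since in the case of equality it is the whole interval.

Each diagonal contains either a point with $p+q=\ell$ (type I) or a point with $p+q=\ell-1$ (type C). It has level $N$ exactly when $\mathsf I$, respectively $\mathsf C$, fails at that point. By Lemma 3, both neighbours of an interior diagonal of type C have level $N$. Hence $j_0+1$ and $j_1-1$ are of type I, and $j_0$ and $j_1$ are of type C. This gives the congruence, and $j_1-j_0=2t$ with $t\ge1$.

Shift the indices of $e$ and $g$ so that the interior points with $p+q=\ell$ become the points
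$$(p,t-1-p),\qquad0\le p\le t-1 .$$
All the corresponding maps $\kappa_{p,t-1-p}$ are nonzero. The conditions $\mathsf C(t-1,-1)$ and $\mathsf C(-1,t-1)$ hold, because these points lie on the two boundary diagonals. By (6), the space $G=H(0,0)$ in the new numbering satisfies
$$\dim G\ge N-1-t .$$

By Lemma 3(b), there is a linear form $\kappa$ on $G$ with $\kappa_{p,t-1-p}|_G=(-1)^p\kappa$. The nonzero map $\kappa_{t-1,0}$ vanishes on $H(t-1,-1)$, which has corank at most one in $H(t-1,0)$ and is therefore its kernel. Intersecting with $G$ gives $\ker\kappa=H(0,-1)$. The other boundary gives $\ker\kappa=H(-1,0)$. Thus
$$\ker\kappa=H(0,-1)=H(-1,0)=H(-1,-1).\tag{8}$$

Assume $t\le N-3$. Then $\dim G\ge2$, so $H(-1,-1)\ne0$. A flat system has no nonzero finite-dimensional space of one-forms invariant under $\delta$, since $\delta$ raises the order of a form in the $\mathrm dy^j_k$. So there is $\omega\in H(-1,-1)$ with $\dot\omega\notin H(-1,-1)$. Then $\dot\omega\in G$, $\kappa(\omega)=0$ and $\kappa(\dot\omega)\ne0$.

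Put $b_p=\mathrm d\omega(e_p,g_{t-p})$. Evaluating (5) on $e_{p+1},g_{t-p}$ yields
$$b_p+b_{p+1}=(-1)^p\kappa(\dot\omega),\qquad0\le p\le t-1 .$$
The alternating sum of these equations is
$$b_0-(-1)^tb_t=t\,\kappa(\dot\omega)\ne0.\tag{9}$$

Consider the one-form $\beta=\mathrm d\omega(\cdot,g_t)$. It annihilates $e_i$ for $i\ge1$, by $\mathsf C(0,t-1)$ and $\kappa(\omega)=0$. It annihilates $g_j$ for $j\ge0$, by $\mathsf C(t-1,-1)$. So $\beta\in H(0,-1)$, and (8) gives $b_0=\langle\beta,e_0\rangle=0$. Exchanging $e$ and $g$ gives $b_t=0$. This contradicts (9). Hence $t\ge N-2$. ∎

### Proof of Theorem 1

Let $e$ be the first chain of $y$ and $g$ the first chain of $\bar y$. They form a frame because the directions differ. By Lemma 2 and its mirror image,
$$Y_k=H(k,k+d),\qquad\bar Y_k=H(k+\bar d,k).$$
So $\nu_{-\bar d}=\nu_d=-\infty$, and the maximal level $N$ between these diagonals is finite with $N\ge\nu_0$. Lemma 4 gives $d+\bar d\ge2\nu_0-4$, and (7) gives the two bounds.

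They are attained in Section V-B, except for AI systems with $n=3$, which are treated in the next proof. ∎

### Proof of Theorem 2

*Part (a).* For a flat output with difference $1$, the space $Y_0=H(0,1)$ consists of the forms in $\operatorname{span}\{\mathrm dx,\mathrm du\}$ which annihilate its direction. Inequivalent minimal flat outputs thus have different directions. By Theorem 1, this requires $n=3$ and an AI representation $\dot x=a+b_1u^1+b_2u^2$.

Conversely, consider such a system and any constant $c$. Choose coordinates with $b_2+cb_1=\partial_{x^3}$. Eliminating the inputs leaves, possibly after exchanging $x^1$ and $x^2$, the equation
$$\dot x^2=\phi(x)\dot x^1+h(x).$$
Non-involutivity means $\partial_{x^3}\phi\ne0$, so generically this equation determines $x^3$. Hence $(x^1,x^2)$ is a flat output with difference $1$ and direction $\partial_{u^2}+c\,\partial_{u^1}$. This gives $\mu=\infty$.

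*Part (b).* Let $y,\bar y$ have difference $2$ and different directions $v,\bar v$, where the system has $d=2$. In the AI case, Theorem 1 gives $n\le4$, and $n=3$ is excluded because then $d=1$. For $n=4$ we would have equality in Lemma 4 with $N=n$ and $j_0=-2$, contrary to the congruence. So there is no AI representation, and Theorem 1 gives $n=3$.

Since $\#R=5$, some component $y^j$ has $r_j\ge3$. Then $\mathrm dy^j\in Y_{-2}=H(-2,0)\subset\operatorname{span}\{\mathrm dx\}$. So $x^2:=y^j$ is a function of the state, and $v(\dot x^2)=0$. The derivative $\dot x^2$ does depend on $u$, for otherwise $\mathrm dx^2$ would span the annihilator of $D_1$ and $D_1$ would be involutive. In the same way, $\bar y$ provides a function $x^1$ of the state with $\bar v(\dot x^1)=0$.

As $v$ and $\bar v$ differ, $u^1=\dot x^1$ and $u^2=\dot x^2$ are admissible new inputs. The directions become $v=\partial_{u^1}$ and $\bar v=\partial_{u^2}$. By Lemma 1(c), $\dot x^3$ is affine in each input separately. This is (2), and $a\ne0$ because there is no AI representation.

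Conversely, consider (2). Let $w=\partial_{x^1}+(au^2+b)\partial_{x^3}$, and choose $\zeta(x,u^2)$ with $w(\zeta)=0$ and $\partial_{x^3}\zeta\ne0$. Then
$$\dot\zeta=\phi(x,u^2)+\dot u^2\,\partial_{u^2}\zeta,\qquad w(\partial_{u^2}\zeta)=-a\,\partial_{x^3}\zeta\ne0,$$
for some function $\phi$. Generically, $\zeta$ and $\dot\zeta$ can therefore be solved for $x^1$ and $x^3$. So $(x^2,\zeta)$ is a flat output with $R\le(3,2)$, difference at most $2$ and direction $\partial_{u^1}$. By symmetry there is such a flat output with direction $\partial_{u^2}$. Any flat output differs in direction from one of these two, so by Theorem 1 its difference is at least $2$. Hence $d=2$.

By Lemma 1(c), $\partial_{u^1}$ and $\partial_{u^2}$ are the only possible directions. Prolonging $u^2$ or $u^1$ gives a reduced AI system with four states and difference $1$, which has $\mu=1$ by (a). Lemma 1(b) now gives $\mu=2$.

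*Part (c).* By item 3 of Section III there is a one-fold prolongation with difference $1$. All minimal flat outputs of the system have the same direction. By Lemma 1(b) they are exactly the minimal flat outputs of the prolonged system, with the same $R$. After reducing that system, part (a) applies. ∎

### Proof of Theorem 3

We need a lemma which excludes non-constant spectral factors.

**Lemma 5.** *Let $\rho=\delta^m+\sum_{i=1}^mc^i\delta^{m-i}$, where the $c^i$ are functions of a flat output and its derivatives. If the coefficients of $\delta^j$, $j\ge2m$, in $\rho^*\delta^{2m}\rho$ are constant, then all $c^i$ are constant.*

*Proof.* Suppose that some $c^i$ depends on some derivative of, say, $y^1$. Let $h$ be the least integer such that each $c^i$ is independent of all $y^1_k$ with $k>h+i$. Put $\phi_i=\partial c^i/\partial y^1_{h+i}$, where derivatives with respect to variables of negative index are zero. Then
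$$\phi(s)=\sum_{i=1}^m\phi_is^{m-i}\neq0 .$$

Give $\delta^lc^i$ the weight $i+l$. This function is independent of $y^1_k$ for $k>h+i+l$, and its derivative with respect to $y^1_{h+i+l}$ is $\phi_i$. The coefficient of $\delta^{4m-k}$ in $\rho^*\delta^{2m}\rho$ is a polynomial of weight $k$ in these functions. Only its linear terms can depend on $y^1_{h+k}$.

The part of $\rho^*\delta^{2m}\rho$ which is linear in the $c^i$ is
$$\sum_i\Big((-1)^m\delta^{3m}\circ c^i\delta^{m-i}+(-\delta)^{m-i}\circ c^i\delta^{3m}\Big).$$
By the Leibniz rule, the derivative of the coefficient of $\delta^{4m-k}$ with respect to $y^1_{h+k}$ is thus the coefficient of $s^{4m-k}$ in
$$(-1)^m(s+1)^{3m}\phi(s)+s^{3m}\phi(-s-1).$$
By hypothesis, this polynomial has degree at most $2m-1$. Since $\deg\phi\le m-1$, it follows that $(s+1)^{3m}\phi(s)$ has at most $2m+m$ monomials.

However, a nonzero polynomial with the root $-1$ of multiplicity $3m$ has more than $3m$ monomials (Hajós' lemma). Indeed, applying $(s\,\partial_s)^l$ for $l<3m$ and setting $s=-1$ gives a Vandermonde system for its coefficients. This contradiction proves the lemma. ∎

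*Step 1: the flat outputs (4).* Let $\rho$ be a spectral factor and $y^1=\xi-\rho(\delta)\eta$. Then
$$\dot z=(y^1_m)^2+2y^1_m\,\rho(\delta)\eta_m+\big[(\rho(\delta)\eta_m)^2-(\pi(\delta)\eta_m)^2\big].$$
The polynomial $\rho(s)\rho(s')-\pi(s)\pi(s')$ is divisible by $s+s'$. So the bracket is the time derivative of a quadratic form in $\eta_{[2m-1]}$. Integrating the middle term by parts, we find a quadratic form $Q_\rho$ in $\eta_{[2m-1]}$ and $y^1_{[3m-1]}$ such that $y^2=z-Q_\rho$ satisfies
$$\dot y^2=(y^1_m)^2+2(-1)^m\eta\;\rho(-\delta)y^1_{2m}.$$

Generically this equation determines $\eta$, and then $\xi$ and $z$ follow. Hence $y$ is a flat output with $R=(5m,2m+1)$ and difference $4m$. Its direction is $\partial_{u^1}+\partial_{u^2}$ if $\rho$ is monic, and $\partial_{u^1}-\partial_{u^2}$ if $-\rho$ is monic. Since $Y_{1-5m}=\operatorname{span}\{\mathrm d\xi-\rho(\delta)\mathrm d\eta\}$, different factors give inequivalent flat outputs.

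*Step 2: a frame for an arbitrary flat output.* From now on, let $y$ be any flat output with difference $d\le4m$. By Lemma 1(c), its direction is $\partial_{u^1}\pm\partial_{u^2}$. Using the symmetry $\xi\mapsto-\xi$, we may assume the plus sign.

Write $\partial_k=\partial/\partial y^1_k$ and
$$M_\xi=\sum_k(\partial_k\xi)\delta^k,\qquad M_\eta=\sum_k(\partial_k\eta)\delta^k .$$
If $r$ is the order of $M_\eta$, then $M_\xi$ has order $r+m$ and the same leading coefficient. So $\lambda=M_\xi M_\eta^{-1}$ is monic of order $m$. Define a frame by
$$e(\mathrm d\eta)=\delta^{1-2m},\quad e(\mathrm d\xi)=\lambda\delta^{1-2m},\qquad g(\mathrm d\eta)=0,\quad g(\mathrm d\xi)=\delta^{1-m}.$$
The chain $e$ is the first chain of $y$ multiplied by an invertible operator of order zero, so Lemma 2 applies.

We have $\nu_0=n+1$ and $\nu_d=-\infty$. If some level in between exceeded $n+1$, Lemma 4 would give $d\ge2n=6m+2$. So Lemma 3 applies to the strip $0\le j\le d$ with $N=n+1$ and $\ell=-1$. Abbreviate
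$$K_i=H(-1-i,i),\qquad\kappa_i(\omega)=\mathrm d\omega(e_{-i},g_{i+1}).$$
Then
$$\kappa_i=-\kappa_{i-1}\ \text{ on }K_{i-1}\cap K_i,\qquad 0<2i\le d.\tag{10}$$

*Step 3: the difference is $4m$.* The space $K_0$ is spanned by the exact forms $\mathrm d\xi_{[m-2]}$, $\mathrm d\eta_{[2m-2]}$, $\mathrm d(\xi_{m-1}-\eta_{2m-1})$ and by
$$\theta=\mathrm dz-2\xi_m\,\mathrm d\xi_{m-1}+2(\pi(\delta)\eta_m)\,\mathrm d\eta_{2m-1}\in H(-1,-1).$$
A direct evaluation gives $\mathrm d\theta(e_0,g_1)=2$. So $\kappa_0(\omega)$ is twice the coefficient of $\mathrm dz$ in $\omega$.

The form
$$\vartheta=\theta-\big(e(\theta)\delta^{2m-1}\big)_+\mathrm d\eta$$
lies in $H(-2m,-1)$, hence in $K_0,\dots,K_{2m-1}$. By (10),
$$\kappa_i(\vartheta)=2(-1)^i\qquad\text{for }i\le2m-1\text{ and }2i\le d .$$

Suppose $d<4m$ and take $i=\lfloor d/2\rfloor$. Then $\vartheta$ lies in $H(-1-i,d-1-i)=Y_{-1-i}$. This space is spanned by exact forms and annihilated by $e_{-i}$ and $g_{i+1}$. So $\kappa_i(\vartheta)=0$, a contradiction. Hence $d=4m$, and the flat outputs (4) are minimal.

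For the same reason, the nonzero map $\kappa_{2m-1}$ vanishes on $Y_{-2m-1}=H(-2m-1,2m-1)$. This space has corank at most one in $K_{2m-1}$, so
$$\ker\kappa_{2m-1}=H(-2m-1,2m-1).\tag{11}$$

*Step 4: $\lambda$ is close to a differential operator.* For $0\le k\le m-1$, the form
$$\gamma_k=\mathrm d\xi_k-(\delta^k\lambda)_+\mathrm d\eta$$
satisfies $e(\gamma_k)=(\delta^k\lambda)_-\delta^{1-2m}$. It lies in $H(-2m,0)$, hence in $K_0,\dots,K_{2m-1}$. It contains no $\mathrm dz$, so (10) gives $\kappa_{2m-1}(\gamma_k)=0$. By (11), $(\delta^k\lambda)_-$ has order at most $-2$. Taking $k=0,\dots,m-1$ in turn, we obtain
$$\operatorname{ord}\lambda_-\le-m-1.\tag{12}$$

*Step 5: $\rho=\lambda_+$ is a spectral factor.* Expressed in the flat output, the right-hand side of (3) is a total time derivative. Its Euler–Lagrange expression with respect to $y^1$ therefore vanishes [14, Chapter 4]. By the chain rule,
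$$M_\xi^*(E_\xi)+M_\eta^*(E_\eta)=0,\qquad E_\xi=\xi_{2m},\quad E_\eta=-\pi^*\pi\,\eta_{2m},$$
where $\pi$ stands for $\pi(\delta)$. Linearizing this identity with respect to $y^1$ gives
$$M_\xi^*\delta^{2m}M_\xi-M_\eta^*\pi^*\pi\,\delta^{2m}M_\eta=-\sum_{k,l}(-\delta)^k\circ\big(E_\xi\,\partial_k\partial_l\xi+E_\eta\,\partial_k\partial_l\eta\big)\delta^l .$$

Only terms with $k,l\le r+m$ occur on the right. The term with $k=l=r+m$ vanishes, because $\partial_{r+m}\xi=\partial_r\eta$ and $\eta$ has order $r<r+m$ in $y^1$. So the right-hand side has order at most $2r+2m-1$. Multiplying by the inverses of $M_\eta^*$ and $M_\eta$, we see that $\lambda^*\delta^{2m}\lambda-\pi^*\pi\delta^{2m}$ has order at most $2m-1$.

By (12), replacing $\lambda$ by $\rho$ changes this operator only by terms of order at most $2m-1$. Hence
$$\operatorname{ord}\big(\rho^*\delta^{2m}\rho-\pi^*\pi\delta^{2m}\big)\le2m-1 .$$
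By Lemma 5, $\rho$ has constant coefficients. The operator above then equals $(\rho^*\rho-\pi^*\pi)\delta^{2m}$, so $\rho^*\rho=\pi^*\pi$.

*Step 6: $\rho$ determines the equivalence class of $y$.* Put $\psi=\xi-\rho(\delta)\eta$. Then
$$e(\mathrm d\psi_k)=\delta^k\lambda_-\delta^{1-2m},\qquad g(\mathrm d\psi_k)=\delta^{k+1-m}.$$
Let $0\le k\le3m-2$ and suppose $\operatorname{ord}\lambda_-\le-k-1$. Then $\mathrm d\psi_k\in K_{2m-1}$. This form is closed, so (11) gives $\operatorname{ord}\lambda_-\le-k-2$. By induction, $\operatorname{ord}\lambda_-\le-3m$.

Let $e^\rho$ be the chain defined like $e$, with $\rho$ in place of $\lambda$. Then
$$e=e^\rho+g\,\delta^{m-1}\lambda_-\delta^{1-2m},$$
and the operator multiplying $g$ has order at most $-4m$. So $Y_0=H(0,4m)$ is the same for the frames $(e,g)$ and $(e^\rho,g)$, and it depends only on $\rho$.

Each of the two directions therefore carries at most $\sigma(\pi)$ classes of minimal flat outputs. Step 1 provides exactly that many, which proves the first part of the theorem.

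*Step 7: the prolonged system.* After substituting $u^1=\bar u^1+u^2$, the right-hand side of (3) is affine in $u^2$. So prolonging $\bar u^1$ yields an AI system with $3m+2$ states. By Lemma 1(b), its difference is $4m-1$. Its minimal flat outputs are exactly the minimal flat outputs of (3) with direction $\partial_{u^1}+\partial_{u^2}$, and their multi-indices are unchanged. They form $\sigma(\pi)$ classes. ∎
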